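# On the Depth Efficiency of Classification: A Sign-Rank Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Sharir and Shashua proved that almost every score function of a deep convolutional arithmetic circuit on $N$ patches requires $r^{N/2}$ channels from a shallow circuit, where $r$ is the smaller of the representation width and the first hidden width. A classifier, however, only reveals which score is largest, and a shallow network might reproduce this with entirely different scores. We extend the bound, without loss, to classification. Assume that $r\ge4$, that all hidden widths are at least 2, and that the ratios of the deep network's representation functions have linearly independent gradients. Take any input density that is positive on a connected open set where the deep classifier is not constant. Then for almost all weights, shared or not, the 0-1 error of shallow networks with fewer than $r^{N/2}$ channels is bounded away from zero (ties count as errors). The error bound is not explicit, but it is uniform over all measurable representation functions the shallow network may use. The channel count is exactly optimal when the first hidden layer is no wider than the representation layer. The proof introduces a method for lower bounding sign-rank, which turns approximate sign representations of suitably curved polynomials into exact polynomial multiples of no larger rank.

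## 1 Introduction

Depth is said to be *efficient* when a small deep network computes something that only a very large shallow network can. For convolutional arithmetic circuits, Cohen, Sharir and Shashua (2016) showed that this is the typical situation. Outside a null set of weights, a shallow network needs exponentially many channels to compute the deep network's scores. This property is known as *complete* depth efficiency.

Their networks are classifiers, and scores are only a means of choosing a label. A shallow competitor may multiply all scores by a positive function of the input, apply a monotone transformation to them, or use unrelated features. Such changes destroy the coefficient tensor on which the lower bound rests. To the best of our knowledge, all later completeness results for these circuits also concern scores. Lower bounds for labels follow from the theory of sign-rank, but for specially chosen weights. For example, Forster's theorem gives $r^{N/4}$ when the coefficients form a Kronecker power of an $r\times r$ Hadamard matrix.

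We show that complete depth efficiency holds for the labels themselves. Under a regularity condition on the deep network's features and mild conditions on its widths, *for almost all weights, an arbitrarily small piece of the decision boundary already requires $r^{N/2}$ shallow channels in order to be approximated arbitrarily well* (thm. 1). The shallow network may use any number of arbitrary features. When the first hidden layer is no wider than the representation layer, $r^{N/2}$ channels suffice to reproduce the scores, so asking only for labels does not save a single channel (corollary 1).

The main tool is a rigidity theorem for sign representations (thm. 2). It applies to irreducible polynomials $h(x,y)$ that contain a nondegenerate $4\times4$ bilinear block. If functions of rank $Z$ reproduce the sign of $h$ with vanishing error near a nondegenerate zero, then $h$ divides a nonzero polynomial of rank at most $Z$.

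Sec. 2 fixes notation and sec. 3 describes the networks. Sec. 4 states the results and outlines their proofs, and sec. 5 discusses their limits. A comparison between arbitrary depths, the complete proofs and related work appear in app. A, B and C respectively.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $|E|$ for the Lebesgue measure of a set $E$. "Null" and "almost every" (a.e.) refer to Lebesgue measure, or to surface measure on a hypersurface.

The *separation rank* of a function $g(x,y)$, or simply its *rank*, is the least $Z$ for which
$$g(x,y)=\langle F(x),G(y)\rangle,\qquad F(x),G(y)\in\mathbb R^Z .$$
When $g$ is called measurable, $F$ and $G$ are taken to be measurable. The rank of a polynomial $\sum g_{\mu\nu}x^\mu y^\nu$ is the rank of the matrix $(g_{\mu\nu})$, and we use this definition for complex polynomials too. The *sign-rank* of a function is the least rank of a function with the same signs.

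## 3 Convolutional Arithmetic Circuits as Classifiers

An input consists of $N=2^L$ patches $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^s$. A network with *representation functions* $f_1,\dots,f_M:\mathbb R^s\to\mathbb R$ and $L'\le L$ hidden layers of widths $r_0,\dots,r_{L'-1}$ computes
$$
\begin{aligned}
\psi^{0,j,\gamma}&=\sum_{d=1}^M a^{0,j,\gamma}_d f_d(\mathbf x_j),\\
\psi^{l,j,\gamma}&=\sum_{\alpha=1}^{r_{l-1}}a^{l,j,\gamma}_\alpha\,\psi^{l-1,2j-1,\alpha}\,\psi^{l-1,2j,\alpha}\qquad(1\le l<L'),\\
h_c&=\sum_{\alpha=1}^{r_{L'-1}}a^{c}_\alpha\prod_j\psi^{L'-1,j,\alpha}.
\end{aligned}\tag{1}
$$
At level $l$ we have $j\in[N/2^l]$ and $\gamma\in[r_l]$, and $c$ ranges over a finite set of labels. The case $L'=1$ is the shallow *CP model*, and $L'=L$ is the deep *HT model*. Weights are *shared* if they do not depend on $j$.

The network *predicts* $c$ if $h_c$ is strictly larger than all other scores. A second network *errs* at an input if the first predicts a label there and the second does not predict that label. Breaking ties by a fixed priority would change our bounds by at most one, since a constant channel with small weights simulates this.

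**Definition 1.** The representation functions are *regular* on an open set $\mathcal O\subset(\mathbb R^s)^N$ if, near every patch of every input in $\mathcal O$, they are $C^1$, $f_1$ is positive, and the gradients of $f_2/f_1,\dots,f_M/f_1$ are linearly independent.

Regularity requires $s\ge M-1$. It holds everywhere for Gaussians with a common covariance and affinely independent means, and for sigmoid neurons with linearly independent weight vectors. For ReLU neurons with linearly independent weight vectors, it holds where all neurons are active. We only ever impose it on the deeper network.

## 4 Theorems of Classification Capacity

Our main result is the following.

**Theorem 1.** *Consider HT model with $N\ge4$, all widths $r_l\ge2$, and $r:=\min\{r_0,M\}\ge4$. The following holds for all weights outside a null set. Let $\mathcal O$ be a connected open set of inputs on which the representation functions are regular and the model predicts at least two different labels. Then:*

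1. *There is a finite subset of $\mathcal O$ on which every CP model with fewer than $r^{N/2}$ channels errs at least once.*
2. *For every input distribution with a density that is positive a.e. on $\mathcal O$, there is $\epsilon>0$ such that every CP model with fewer than $r^{N/2}$ channels errs with probability at least $\epsilon$.*

*The CP models may use any number of arbitrary measurable representation functions. The same holds for almost all shared weights.*

The null set depends only on the architecture. Nonnegative weights have positive measure, so the theorem also covers almost all networks of the kind implemented by SimNets.

There is a matching upper bound. By eq. 1, all scores of HT model lie in the span of the $r_0^{N/2}$ functions
$$\prod_{j=1}^{N/2}\psi^{0,2j-1,\alpha_j}\,\psi^{0,2j,\alpha_j},\qquad \alpha\in[r_0]^{N/2},$$
each of which is one channel of a CP model. This gives:

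**Corollary 1.** *Let $N\ge4$, $4\le r_0\le M$ and all $r_l\ge2$, and draw the weights of HT model, shared or not, from a distribution with a density. With probability one, for every $\mathcal O$ and input distribution as in thm. 1, the least number of channels with which CP models attain arbitrarily small error is exactly $r_0^{N/2}$.*

Behind thm. 1 lies a statement that does not involve networks. For $x\in\mathbb R^m$ with $m\ge3$, write $\tilde x=(1,x_1,x_2,x_3)^\top$ and $\bar x=(x_4,\dots,x_m)$, and similarly for $y\in\mathbb R^m$.

**Theorem 2.** *Let $h(x,y)=\tilde x^\top A(\bar x,\bar y)\,\tilde y$ be an irreducible real polynomial, where $A$ is a $4\times4$ polynomial matrix. Let $p$ be a real zero of $h$ at which $\det A$, $\partial_{x_3}h$ and $\partial_{y_3}h$ are nonzero. Suppose that on some neighborhood of $p$ there are measurable functions $g_1,g_2,\dots$ of rank at most $Z$ with $|\{hg_t\le0\}|\to0$. Then $h$ has a nonzero polynomial multiple of rank at most $Z$.*

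### 4.1 Proof Sketches

The main difficulty in thm. 2 is that the $g_t$ need not have a useful limit. For example, $e^{tx}-e^{ty}$ has the sign of $x-y$ for every $t>0$, but its normalized feature vectors converge to step functions. We therefore consider limits under all changes of basis in $\mathbb R^Z$, and maximize the dimension spanned by the limiting features along the slices $\{x:h(x,y)=0\}$.

Suppose these spans always took countably many values. We could then magnify the directions transverse to one of them until the features visibly leave every subspace of that dimension. But nearby slices cross each other, and Gaussian hypercontractivity forces nearly all of them to have the same span again. This contradiction yields a limit whose span varies with the slice.

Next, averaging over slices is a Radon transform, which gains a derivative. Iterating this gives a formal power series of rank at most $Z$ that vanishes on $\{h=0\}$. A reflection argument, adapted from several complex variables, replaces the series by a polynomial.

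To deduce thm. 1, we let $h$ be the difference of two scores, with $x$ and $y$ the features of the odd and even patches. For one explicit choice of weights, every nonzero multiple of $h$ has rank at least $r^{N/2}$. Semicontinuity extends this to almost all weights.

### 4.2 Generalization

The same argument compares any two depths. Under analogous assumptions, a network with $L_2$ hidden layers needs $r^{N/2^{L_2}}$ channels in its last hidden layer to approximate the labels of a generic deeper network arbitrarily well. The precise statement is in app. A.

## 5 Discussion

For regular features and $4\le r_0\le M$, corollary 1 shows how far the theorem of Cohen, Sharir and Shashua can be improved. Its conclusion extends from scores to labels, even against arbitrary features, while its channel count cannot be raised. Two qualifications in thm. 1 cannot simply be dropped.

First, linear independence of the representation functions, which suffices for scores, does not suffice for labels. Let $f_1,\dots,f_M$ be the indicators of a partition of $\mathbb R^s$. With two labels, choose unshared weights for which $h_1-h_2=2f_1(\mathbf x_1)-1$. Only finitely many feature vectors occur, so all nearby weights give the same classifier, and one channel realizes it.

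Second, $\epsilon$ must depend on the distribution. On a small ball around a smooth point of the decision boundary, the tangent hyperplane has small relative error, and an affine function of the input is a CP model with $N$ channels.

Our proof uses compactness and gives no estimate for $\epsilon$ or for the size of the finite set. We also leave open the cases $r\in\{2,3\}$ and $s<M-1$, as well as the exact number of channels when $r_0>M$.

## Appendix A. Generalized Theorem of Classification Capacity

**Theorem 3.** *Let $1\le L_2<L_1\le L$. Consider the network of eq. 1 with $L_1$ hidden layers, all of width at least 2, and assume $r:=\min\{M,r_0,\dots,r_{L_2-1}\}\ge4$. The following holds for almost all weights, and for almost all shared weights. Let $\mathcal O$ be a connected open set on which the representation functions are regular and the network predicts at least two labels. Then both conclusions of thm. 1 hold against all networks with $L_2$ hidden layers and fewer than $r^{N/2^{L_2}}$ channels in the last one. Their other widths and their measurable representation functions are unrestricted.*

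Thm. 1 is the case $L_1=L$, $L_2=1$. The expansion preceding corollary 1, applied at level $L_2-1$, shows that the bound is exact whenever $r=r_{L_2-1}$.

## Appendix B. Proofs

### B.1 Proof of Theorem 2

We use the following standard facts.

- *Young measures* (Ball, 1989). Let $u_t$ be measurable maps from a box $X$ to a compact subset of a Euclidean space. Along a subsequence, there is a measurable family of probability measures $(\nu_x)$ such that $\int\phi(x)\psi(u_t(x))\,dx\to\int\phi(x)\int\psi\,d\nu_x\,dx$ for all integrable $\phi$ and continuous $\psi$.
- *Hypercontractivity* (O'Donnell, 2014, ch. 11). If $\gamma,\gamma'$ are jointly Gaussian real variables whose correlation has absolute value at most $\theta$, then $\Pr[\gamma\in E,\gamma'\in E']\le(\Pr[\gamma\in E]\Pr[\gamma'\in E'])^{1/(1+\theta)}$.
- *Sobolev functions on a box in $\mathbb R^m$* (Evans and Gariepy, 1992, ch. 4 and 6). Let $H^1$ denote the $L^2$ functions with weak gradient in $L^2$. The bounded functions in $H^1$ form an algebra. An $H^1$ function agrees, together with its gradient, with a $C^1$ function outside a set of arbitrarily small measure. An integrable function has an integrable weak gradient if and only if it is absolutely continuous on a.e. axis-parallel line (up to null sets) with integrable partial derivatives. In that case $\|\phi\|_{m/(m-1)}\le C(\|\phi\|_1+\|\nabla\phi\|_1)$.

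**Geometry.** Write $x=(\xi,\zeta)$ with $\zeta=x_3$. Indexing the entries of $A\tilde y$ from 0 to 3, the equation $h=0$ near $p$ reads
$$\zeta=\rho(\xi,y):=\alpha_0+\alpha_1x_1+\alpha_2x_2,\qquad \alpha_i=-(A\tilde y)_i/(A\tilde y)_3 .$$
Choose open boxes $X=\Xi\times I$ and $Y$ such that $X\times Y$ contains $p$ and lies in the given neighborhood. Take them small enough that $\det A$, $\partial_{x_3}h$ and $\partial_{y_3}h$ do not vanish on the closure of $X\times Y$, and that $\rho(\Xi\times Y)\subset I$.

Let $\Gamma$ be the zero set of $h$ in $X\times Y$, with slices $\Gamma_y\subset X$ and $\Gamma^x\subset Y$. It is parametrized by $(\xi,y)\in\Xi\times Y$. Its projections to $X$ and $Y$ are submersions, so preimages of null sets are null.

For fixed $\bar x,\bar y$, the map $(y_1,y_2,y_3)\mapsto(\alpha_0,\alpha_1,\alpha_2)$ is an invertible projective transformation. Therefore:

> **(C)** If $\xi\ne\xi'$ have the same component $\bar x$, then the gradients of $\rho(\xi,y)$ and $\rho(\xi',y)$ with respect to $(y_1,y_2,y_3)$ are linearly independent.

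Solving $h=0$ for $y_3$ gives the same description with $x$ and $y$ exchanged. In that description, functions on $Y$ are extended by zero outside $Y$.

**Limits.** Write $g_t=\langle F_t,G_t\rangle$. We may assume that $G_t$ never vanishes. Round $F_t$ to a fine lattice and add a small multiple of $(\zeta,\zeta^2,\dots,\zeta^Z)$. If the perturbations are small enough we still have $|\{hg_t\le0\}|\to0$, and now
$$F_t^{-1}(V)\text{ is null for every proper subspace }V\subset\mathbb R^Z.\tag{2}$$

A *limit* is a Young measure $(\nu_x)$ of a subsequence of $u_t=B_tF_t/|B_tF_t|$, where the $B_t$ are arbitrary invertible matrices. Its *span* $W(y)$ is the range of
$$Q(y)=\int_\Xi\int uu^\top\,d\nu_{(\xi,\rho(\xi,y))}(u)\,d\xi .$$
Thus $W(y)$ is the smallest subspace that carries $\nu_x$ for a.e. $x\in\Gamma_y$.

**Lemma 1.** *Every limit has $\dim W(y)<Z$ for a.e. $y$.*

*Proof.* For a unit vector $e$, let $\Phi_e(x)=\int\max\{\langle u,e\rangle,0\}\,d\nu_x(u)$. This is 1-Lipschitz in $e$, so a.e. $x$ is a Lebesgue point of all the $\Phi_e$ at once. After passing to a subsequence, a.e. $y$ has two properties: a.e. point of $\Gamma_y$ is such a Lebesgue point, and $|\{x:h(x,y)g_t(x,y)\le0\}|\to0$.

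Fix such a $y$, and let $e$ be an accumulation point of the unit vectors in the directions $B_t^{-\top}G_t(y)$. Then $\Phi_e=0$ a.e. on $\{h(\cdot,y)<0\}$, and $\Phi_{-e}=0$ a.e. on $\{h(\cdot,y)>0\}$. Both sets have density $1/2$ at every point of $\Gamma_y$. Hence $\Phi_e=\Phi_{-e}=0$ a.e. on $\Gamma_y$, which means $e\perp W(y)$. ∎

Let $k$ be the largest integer such that some limit has $\dim W(y)=k$ on a set of positive measure. By lemma 1, $1\le k<Z$. Call a limit *discrete* if, outside a null set, $W$ takes at most countably many $k$-dimensional values.

**Lemma 2.** *Some limit is not discrete.*

*Proof.* Suppose all limits are discrete. Then some limit $(\nu_x)$, generated by $u_t$, has $W(y)=W_0$ on a set of positive measure, for a fixed $k$-dimensional subspace $W_0$.

*Step 1: a reference slice.* Let $\bar\nu=\int\nu_x\,dx$. Partition the unit sphere of $W_0$ into countably many Borel sets $\Omega$, each paired with a subspace $V$ satisfying $\Omega\subset V\subset W_0$ and
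$$\bar\nu(\Omega\cap V')=0\quad\text{for every proper subspace }V'\subset V.\tag{3}$$
To do so, for $j=1,\dots,k-1$ in turn, remove the remaining parts of the $j$-dimensional subspaces that have positive remaining mass. Any two of these overlap in zero remaining mass, so there are countably many. Pair what is left at the end with $W_0$.

A *cell* is the intersection of one of these sets with a ball of rational center and radius. There are countably many cells, and they inherit eq. 3.

By Fubini's theorem we can choose $y_0$ with $W(y_0)=W_0$ such that, for every cell $\Omega$ and a.e. $\xi$, the number $\rho(\xi,y_0)$ is a Lebesgue point of $\zeta\mapsto\nu_{(\xi,\zeta)}(\Omega)$. The support of $\int\nu_{(\xi,\rho(\xi,y_0))}\,d\xi$ contains a basis of $W_0$. Near its vectors choose cells $\Omega_1,\dots,\Omega_k$ of positive mass under this measure, so small that any choice of one vector from each is a basis. Their subspaces $V_1,\dots,V_k$ span $W_0$.

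For some $\kappa>0$, each set $\{\xi:\nu_{(\xi,\rho(\xi,y_0))}(\Omega_i)\ge\kappa\}$ has positive measure, and so has two density points with the same $\bar x$. By (C), there is $\theta<1$ for which each of these sets has subsets $S_i,S_i'$ of positive measure with
$$\big|\cos\angle\big(\nabla_y\rho(\xi,y_0),\nabla_y\rho(\xi',y_0)\big)\big|\le\theta\qquad(\xi\in S_i,\ \xi'\in S_i').$$
Put $\lambda=1/(1+\theta)>1/2$. Let $\Lambda$ be the maximum of $2|\Xi|/(\kappa|S|)$ as $S$ ranges over all $S_i$ and $S_i'$. Fix $\eta\in(0,1)$ with $k\Lambda^{2\lambda}\eta^{2\lambda-1}\le1/2$.

*Step 2: nearby slices.* For $\delta>0$, draw $y$ from the Gaussian $\mathcal N(y_0,\delta^2\,\mathrm{Id})$ conditioned on $Y$, and write $x_\xi=(\xi,\rho(\xi,y))$. Below, $o(1)$ refers to $\delta\to0$ with the choices of step 1 held fixed.

For $(\xi,\xi')\in S_i\times S_i'$, the pair
$$\delta^{-1}\big(\rho(\xi,y)-\rho(\xi,y_0),\ \rho(\xi',y)-\rho(\xi',y_0)\big)$$
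converges in total variation to a Gaussian pair with correlation at most $\theta$ in absolute value. Indeed, the two functions extend to a local coordinate system at $y_0$, in which the rescaled densities converge pointwise. By dominated convergence, the total variation distance is also $o(1)$ on average over $(\xi,\xi')$.

For $(\xi,\xi')$ uniform in $S_i\times S_i'$, this has three consequences. The sets and functions in (b) and (c) may depend on $\delta$.

- **(a)** $\Pr[\nu_{x_\xi}(\Omega_i)<\kappa/2]=o(1)$, and likewise for $\xi'$.
- **(b)** For measurable $E\subset X$, $\ \Pr[x_\xi,x_{\xi'}\in E]\le(\Pr[x_\xi\in E]\Pr[x_{\xi'}\in E])^\lambda+o(1)$.
- **(c)** If $\phi,\psi$ are measurable and countably valued, and $\phi(x_\xi)=\phi(x_{\xi'})=\psi(y)$ with probability $1-o(1)$, then $\psi(y)$ takes a single value with probability $1-o(1)$.

Claim (a) is the Lebesgue point property. Claim (b) follows from hypercontractivity for fixed $(\xi,\xi')$ and Jensen's inequality.

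For (c), fix $(\xi,\xi')$ for which both the failure probability and the total variation distance are $o(1)$. Let $q_j,q_j'$ be the Gaussian probabilities of the $j$-th value of $\phi$ in the two coordinates. Hypercontractivity and Cauchy–Schwarz give
$$1-o(1)\le\sum_j(q_jq_j')^\lambda\le(\max_jq_j)^{\lambda-1/2},$$
so some $q_j$ is $1-o(1)$.

*Step 3: magnification.* Let $\mu$ be the law of $x_\xi$ for $\xi$ uniform in $\Xi$. It has a density. Write $u_t=(v_t,w_t)\in W_0\oplus W_0^\perp$, and set
$$\sigma_t=\inf\big\{\sigma>0:\ \mu\big(|w_t-Tv_t|>\sigma|v_t|\big)\le\eta\text{ for some linear }T:W_0\to W_0^\perp\big\}.$$
By eq. 2, $v_t\ne0$ a.e., so $\sigma_t<\infty$. Also $\sigma_t>0$. Otherwise the graphs of the corresponding maps $T$ would accumulate at a $k$-dimensional subspace containing $u_t$ with $\mu$-probability at least $1-\eta$, contrary to eq. 2.

Choose $T_t$ that satisfies the condition with $\sigma=2\sigma_t$. Let $u_t'$ be the unit vector in the direction of
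$$\big(v_t,\ (w_t-T_tv_t)/\sigma_t\big).$$
Along a subsequence, $(u_t,u_t')$ has a Young measure $(\tilde\nu_x)$. Its first marginal is $(\nu_x)$. Its second marginal is another limit, whose span we denote by $W'$.

Draw $(u,u')$ from $\tilde\nu_{x_\xi}$, with $\xi$ uniform in $\Xi$, and write $u'=(v',w')$. The sets $\{|w'|>2|v'|\}$ and $\{|w'-Tv'|<\frac12|v'|\}$ are open. By the choice of $T_t$ and $\sigma_t$, they contain $u_t'$ with $\mu$-probability at most $\eta$ and $1-\eta$ respectively. Passing to the limit,
$$\varepsilon:=\Pr[v'=0]\le\eta,\qquad \Pr[w'=Tv']\le1-\eta\quad\text{for every linear }T.\tag{4}$$
Linear dependence is a closed condition. Hence, almost surely, $v'$ is a multiple of $u$ whenever $u\in W_0$.

*Step 4: most slices span a graph.* Let
$$C_i=\{x:\tilde\nu_x(u\in\Omega_i,\ v'\ne0)>0\}.$$
Call $y$ *good* if $\Gamma_y$ meets every $C_i$ in positive measure, and let $\beta$ be the probability that $y$ is not good.

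For a.e. good $y$, the projection of $W'(y)$ to $W_0$ contains a vector from each $\Omega_i$, and is therefore all of $W_0$. By the maximality of $k$, $W'(y)$ is then the graph of a linear map $T(y)$. By discreteness, these maps lie in a countable set $\mathcal T$. Thus for a.e. good $y$,
$$\tilde\nu_x\big(w'=T(y)v'\big)=1\quad\text{for a.e. }x\in\Gamma_y.\tag{5}$$
Unit vectors in a graph have $v'\ne0$, so $\varepsilon\le\beta$.

For $x\notin C_i$ we have $\tilde\nu_x(v'=0)\ge\nu_x(\Omega_i)$. By (a) and Markov's inequality,
$$\Pr[x_\xi\notin C_i]\le\Lambda\varepsilon+o(1)\quad\text{for $\xi$ uniform in $S_i$ or in $S_i'$}.\tag{6}$$
If $\Gamma_y\cap C_i$ is null, then $x_\xi$ and $x_{\xi'}$ both miss $C_i$ almost surely. By (b), eq. 6, the bound $\varepsilon\le\eta$ and the choice of $\eta$,
$$\beta\le k(\Lambda\varepsilon)^{2\lambda}+o(1)\le\varepsilon/2+o(1).$$
Since $\varepsilon\le\beta$, both are $o(1)$.

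*Step 5: most slices span the same graph.* Suppose $x\in C_i$, and both $T,T'\in\mathcal T$ satisfy $\tilde\nu_x(w'=Tv')=\tilde\nu_x(w'=T'v')=1$. Outside a null set of $x$, this implies $\nu_x(\Omega_i\cap\ker(T-T'))>0$. By eq. 3 and the countability of $\mathcal T$, for a.e. $x\in C_i$ all such maps agree on $V_i$. Let $\phi_i(x)$ be their common restriction to $V_i$, and give $\phi_i$ a dummy value where this is undefined.

By eq. 5 and 6, for $(\xi,\xi')$ uniform in $S_i\times S_i'$ we have
$$\phi_i(x_\xi)=\phi_i(x_{\xi'})=T(y)|_{V_i}$$
with probability $1-o(1)$. By (c), $T(y)|_{V_i}$ takes a single value with probability $1-o(1)$. The $V_i$ span $W_0$, so there is one map $T$ with $\Pr[T(y)=T]=1-o(1)$. Eq. 5 now gives $\Pr[w'=Tv']=1-o(1)$, which contradicts eq. 4 for small $\delta$. ∎

The next lemma is the classical smoothing property of the Radon transform in $\mathbb R^3$, with parameters.

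**Lemma 3.** *If $\phi$ is bounded and measurable on $X$, and $\chi$ is smooth near the closure of $\Xi\times Y$, then*
$$y\mapsto\int_\Xi\chi(\xi,y)\,\phi(\xi,\rho(\xi,y))\,d\xi$$
*belongs to $H^1(Y)$. The same holds with $x$ and $y$ exchanged.*

*Proof.* For a bounded function $\psi$ of bounded support in $\mathbb R^3$, let
$$R\psi(\alpha)=\int\psi(x_1,x_2,\alpha_0+\alpha_1x_1+\alpha_2x_2)\,dx_1dx_2 .$$
Its Fourier transform in $\alpha_0$ is $\hat\psi(-\tau\alpha_1,-\tau\alpha_2,\tau)$. This substitution has Jacobian $\tau^2$, so Plancherel's theorem gives $\|\partial_{\alpha_0}R\psi\|_2=2\pi\|\psi\|_2$. Moreover, $\partial_{\alpha_i}R\psi=\partial_{\alpha_0}R(x_i\psi)$ for $i=1,2$. So $R\psi$ is bounded and has its gradient in $L^2$.

Apply this to $\phi$ with $\bar x$ fixed. The map $y\mapsto(\alpha,\bar y)$ is a diffeomorphism onto its image, with bounds uniform in $\bar x$. Composing with it and integrating over $\bar x$ proves the case $\chi=1$, with $H^1$ norm at most $C\|\phi\|_\infty$.

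For general $\chi$, extend it to a smooth function periodic in $y$. Its Fourier coefficients are functions of $\xi$ that decay uniformly faster than any power, and each can be absorbed into $\phi$. The exchanged statement has the same proof. ∎

A *formal relation of size $n$* at a point of $\Gamma$ is a pair $F\in\mathbb R[[x]]^n$, $G\in\mathbb R[[y]]^n$ of formal power series centered at that point, such that $\langle F,G\rangle$ is nonzero but vanishes upon substituting $\zeta=\rho(\xi,y)$.

**Lemma 4.** *There is a formal relation of size $Z$ at some point of $\Gamma$.*

*Proof.* Let $\mathcal L$ be the class of functions whose domain is covered, up to a null set, by countably many measurable sets, on each of which the function agrees with a $C^1$ function. Two $C^1$ functions that agree on a set have equal gradients at its density points. Members of $\mathcal L$ therefore have a.e. defined partial derivatives.

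The class $\mathcal L$ is closed under rational operations, countable measurable patching and composition with smooth submersions, and the usual differentiation rules hold a.e. It contains $H^1$, where the derivatives are the weak ones. Mixed partial derivatives in $\mathcal L$ need not commute, so we will check this separately.

Take a limit that is not discrete, and let $K(y)=W(y)^\perp$. Let $U(x)$ consist of the vectors orthogonal to $K(y)$ for a.e. $y\in\Gamma^x$. By Fubini's theorem, $U(x)$ carries $\nu_x$ for a.e. $x$. Hence, for a.e. $y$, $K(y)$ consists exactly of the vectors orthogonal to $U(x)$ for a.e. $x\in\Gamma_y$. So $U$ and $K$ play symmetric roles.

Let $\mathsf F(x)$ and $\mathsf G(y)$ be the $Z\times Z$ matrices whose columns are the reduced echelon bases of $U(x)$ and $K(y)$, padded with zeros. Then
$$\mathsf F(\xi,\rho(\xi,y))^\top\mathsf G(y)=0\quad\text{a.e.}\tag{7}$$
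For any measurable $\omega(x)>0$ that makes $\omega\mathsf F\mathsf F^\top$ bounded, the matrix
$$Q_\omega(y)=\int_\Xi(\omega\mathsf F\mathsf F^\top)(\xi,\rho(\xi,y))\,d\xi$$
has kernel $K(y)$, and it is in $H^1$ by lemma 3. The echelon basis of a kernel is a piecewise rational function of the matrix, so $\mathsf G\in\mathcal L$. Symmetrically, $\mathsf F\in\mathcal L$.

Entries in the pivot rows of $\mathsf G$ are 0 or 1. Consequently:

> **(P)** Derivatives of $\mathsf G$ vanish a.e. in the pivot rows, whereas no nonzero vector of $K(y)$ vanishes in all of these rows.

*Higher derivatives.* We show by induction on $j$ that the derivatives of order $j$ of $\mathsf F$ and $\mathsf G$ lie in $\mathcal L$ and do not depend on the order of differentiation. Assume this for orders below $j$. Then the derivatives of order $j$ exist as measurable functions.

Apply a sequence $\partial_J$ of $j$ derivatives in $y$ to eq. 7. The Leibniz rule gives
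$$\mathsf F^\top\partial_J\mathsf G=\sum_{J'}E_{J'}(\xi,y)\,\partial_{J'}\mathsf G,\tag{8}$$
where $J'$ ranges over shorter sequences. Each $E_{J'}$ is a combination, with smooth coefficients, of the matrices $(\partial_\zeta^l\mathsf F)^\top$ with $l\le j$, evaluated at $(\xi,\rho(\xi,y))$. Only one variable of $\mathsf F$ is differentiated, so by the induction hypothesis the right side does not depend on the order of $J$.

Take $\omega=(1+\sum_{l=0}^j\|\partial_\zeta^l\mathsf F\|^2)^{-1}$, multiply eq. 8 by $\omega\mathsf F$, and integrate over $\xi$. Lemma 3 shows that $Q_\omega\partial_J\mathsf G\in\mathcal L$. By (P), this product determines $\partial_J\mathsf G$, piecewise by Cramer's rule. So $\partial_J\mathsf G$ lies in $\mathcal L$ and does not depend on the order of $J$. The same argument applies to $\mathsf F$, which completes the induction.

*Nonvanishing.* We claim that for some $i$, $\mathsf F^\top\partial_{y_i}\mathsf G\ne0$ on a subset of $\Gamma$ of positive measure. Otherwise the columns of each $\partial_{y_i}\mathsf G$ lie in $K(y)$, and so vanish a.e. by (P). The orthogonal projection $\Pi(y)$ onto $W(y)$ is piecewise rational in $\mathsf G$, so its derivatives vanish a.e. as well.

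Let $e_j$ be the $j$-th elementary symmetric function of the eigenvalues of $Q$, and put $\Delta=e_k\ge0$. Since $\operatorname{rank}Q\le k$ a.e.,
$$\Delta\Pi=\sum_{j=1}^k(-1)^{j-1}e_{k-j}Q^j .$$
By lemma 3, $Q$ is bounded and in $H^1$, and hence so are $\Delta$ and $\Delta\Pi$. Each entry $\pi$ of $\Pi$ satisfies $\nabla(\Delta\pi)=\pi\nabla\Delta$. On a.e. axis-parallel line, $\pi$ is therefore constant on every interval where $\Delta>0$.

For any Borel set $S\subset\mathbb R$, it follows that $\Delta\mathbf 1_{\{\pi\in S\}}$ is absolutely continuous on those lines, with gradient $\mathbf 1_{\{\pi\in S\}}\nabla\Delta$. The Hölder and Sobolev inequalities give
$$\int_{\{\pi\in S\}}\Delta\ \le\ C\,|\{\pi\in S\}|^{1/m}\int_{\{\pi\in S\}}(\Delta+|\nabla\Delta|).$$
Remove the countably many values that $\pi$ takes on sets of positive measure. The remaining values can be split into finitely many sets $S$ with $|\{\pi\in S\}|$ arbitrarily small. Summing the inequality over these sets shows that $\Delta=0$ a.e. where $\pi$ takes a remaining value.

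Thus, outside a null set, $\Pi$ is countably valued on $\{\Delta>0\}=\{\dim W=k\}$. This makes the limit discrete, a contradiction, and the claim follows.

Finally, choose a point of $\Gamma$ at which $\mathsf F^\top\partial_{y_i}\mathsf G\ne0$, all mixed derivatives commute, and all the countably many identities obtained by differentiating eq. 7 hold. The formal Taylor series of $\mathsf F$ and $\mathsf G$ at this point satisfy eq. 7, and their product is nonzero. A suitable column of each gives the relation. ∎

**Lemma 5.** *If there is a formal relation of size $Z$, then $h$ has a nonzero polynomial multiple of rank at most $Z$.*

*Proof.* Take a formal relation $(F,G)$ of least size $n\le Z$ at the given point. The entries of $F$ are then linearly independent over $\mathbb R$, and so are those of $G$.

Let $\mathbb E_X$, $\mathbb E_Y$ and $\mathbb E_\Gamma$ be the fraction fields of $\mathbb R[[x]]$, $\mathbb R[[y]]$ and $\mathbb R[[\xi,y]]$. Since both projections of $\Gamma$ are submersions, restriction to $\Gamma$ embeds the first two fields in the third.

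*Reflection.* Consider the vectors $\partial_\xi^\beta[F(\xi,\rho(\xi,y))]$, over all multi-indices $\beta$. They are orthogonal to $G$, and we claim that they have rank $n-1$ over $\mathbb E_\Gamma$.

Otherwise their rank is at most $n-2$, and it remains so when $\xi$ is set to its base value. The specialized vectors are then orthogonal to some nonzero $G'\in\mathbb R[[y]]^n$ with last entry zero. They are the Taylor coefficients in $\xi$ of $F(\xi,\rho(\xi,y))$, up to constants, so $\langle F,G'\rangle$ vanishes on $\Gamma$. It is nonzero because the entries of $F$ are independent. This is a relation of size $n-1$, a contradiction.

Since $\rho$ is rational, these vectors have entries in the subfield $\mathbb E_X(y)$ generated by $\mathbb E_X$ and the coordinates of $y$. By Cramer's rule, so does $G/G_1$. This subfield is closed under each $\partial_{y_i}$, because $\partial_{y_i}[\phi(\xi,\rho)]=(\partial_\zeta\phi)\,\partial_{y_i}\rho$ for $\phi\in\mathbb E_X$.

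Let $\mathbb K\subset\mathbb E_Y$ be generated over $\mathbb R(y)$ by the entries of $G/G_1$ and all their derivatives. We have shown that
$$\mathbb K\subset\mathbb E_X(y).\tag{9}$$
Now exchange the roles of $x$ and $y$. The derivatives of $G$ along $\Gamma^x$ span the orthogonal complement of $F$. By the Leibniz rule, so do those of $G/G_1$, whose entries lie in $\mathbb K(x)$. Hence
$$F/F_1\in\mathbb K(x)^n.\tag{10}$$

*Two points on one slice.* Work in the fraction field of $\mathbb R[[\xi,\xi',y]]$, with $x=(\xi,\rho(\xi,y))$ and $x'=(\xi',\rho(\xi',y))$. Apply eq. 10 to $x'$ and eq. 9 to $x$. For each $j$ this gives
$$F_j(x')/F_1(x')\in\mathbb E_X(y,x').$$

By (C), there are $i,i'\in[3]$ for which the Jacobian of $(\rho(\xi,y),\rho(\xi',y))$ with respect to $(y_i,y_{i'})$ is a nonzero series. The equations $h(x,y)=h(x',y)=0$ are affine in $(y_i,y_{i'})$. Their determinant is this Jacobian times $\partial_\zeta h(x,y)\,\partial_\zeta h(x',y)$, so it is nonzero.

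Thus $y_i$ and $y_{i'}$ are rational functions of $x$, $x'$ and the remaining coordinates $\hat y$ of $y$. Eliminating them, we obtain
$$D\cdot F_j(x')=P\cdot F_1(x'),\qquad D,P\in\mathbb R[[x]][x',\hat y],\quad D\ne0.\tag{11}$$

The substitution $\mathbb R[[x,x',\hat y]]\to\mathbb R[[\xi,\xi',y]]$ has nonzero Jacobian. By the chain rule its kernel is closed under differentiation, and is therefore zero. So eq. 11 holds with $x,x',\hat y$ as independent variables. Extract the coefficient of a monomial in $(x,\hat y)$ that occurs in $D$. The result expresses $F_j/F_1$ as a ratio of two polynomials.

By symmetry, $G/G_1$ is rational too. Clearing denominators in $\langle F/F_1,G/G_1\rangle$ gives a nonzero polynomial $g$ of rank at most $n$ that vanishes when $\zeta=\rho$. Division with remainder in $\zeta$ shows that $h$ divides $g$ times a power of $\partial_\zeta h$. Since $h$ is irreducible and $\partial_\zeta h$ is nonzero and free of $\zeta$, $h$ divides $g$. ∎

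Thm. 2 follows from lemmas 4 and 5.

### B.2 Proof of Theorems 1 and 3

The following lemma combines a triangular submatrix argument of D'Angelo and Lebl (2010) with a sparsity bound found in Forbes et al. (2016).

**Lemma 6.** *Let $q(t_1,\dots,t_m)$ be a multilinear polynomial with $R$ monomials. Every nonzero complex polynomial multiple of $q(x_1y_1,\dots,x_my_m)$ has rank at least $R$.*

*Proof.* First, every nonzero multiple of $q(t)$ has at least $R$ monomials. To see this, write $q=q_0+t_1q_1$ and use induction on the number of variables. If $q_0$ and $q_1$ are both nonzero, the lowest and highest powers of $t_1$ in the multiple are different, and their coefficients are nonzero multiples of $q_0$ and $q_1$. If one of them is zero, a single coefficient suffices.

Now give $x^\mu y^\nu$ the degree $\mu-\nu\in\mathbb Z^m$, ordered lexicographically. Let $\tau$ be the highest degree occurring in a nonzero multiple $g$. Since $q(x_1y_1,\dots,x_my_m)$ has degree zero, the degree-$\tau$ part of $g$ is a monomial times a nonzero multiple of $q(t)$, with $t_i=x_iy_i$. It thus contains at least $R$ monomials $x^\mu y^{\mu-\tau}$.

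Restrict the coefficient matrix of $g$ to these rows $\mu$ and columns $\mu-\tau$. The diagonal is nonzero. The entry $(\mu,\mu'-\tau)$ has degree $\tau+\mu-\mu'$, so it vanishes when $\mu>\mu'$. The submatrix is triangular and nonsingular. ∎

**Proof of theorem 3.** Put $R=r^{N/2^{L_2}}$, and let $z_{i,d}=f_d(\mathbf x_i)/f_1(\mathbf x_i)$ for $2\le d\le M$. Divide the patches into consecutive groups of size $2^{L_2-1}$. Let $x$ and $y$ list, in order, the variables $z_{i,d}$ of the odd and even groups respectively.

For labels $c\ne c'$, the function
$$h^{cc'}=(h_c-h_{c'})\Big/\prod_if_1(\mathbf x_i)$$
is a polynomial in $(x,y)$ whose coefficients are polynomials in the weights. It is affine in the variables of each patch. Since $M\ge4$, it has the form $\tilde x^\top A\tilde y$ of thm. 2.

*Generic properties.* We claim that for almost all weights, and all pairs of labels:

1. $h^{cc'}$ is irreducible, and different unordered pairs give non-proportional polynomials;
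2. $\det A$ is not the zero polynomial;
3. every nonzero polynomial multiple of $h^{cc'}$ has rank at least $R$.

The weights exhibited below are shared, so the argument covers both settings. We write $\mathbf e_\gamma$ for the standard basis vectors.

A nontrivial factorization of $h^{cc'}$ splits the patches into two nonempty sets across which it has rank at most one. This, like proportionality, is an algebraic condition on the weights. For property 1 it therefore suffices to find one choice that avoids all these conditions.

Take $\mathbf a^{l,j,\gamma}=\mathbf e_\gamma$ for $\gamma\le2$ and zero otherwise, with generic output weights. Then
$$h^{cc'}=(a_1^c-a_1^{c'})+(a_2^c-a_2^{c'})\prod_iz_{i,2}.$$
These polynomials have rank two across every split and are pairwise non-proportional.

For properties 2 and 3, fix $c,c'$ and choose the following weights:

- For $l<L_2$, let $\mathbf a^{l,j,\gamma}=\mathbf e_\gamma$ when $\gamma\le r$, and zero otherwise.
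- For $l=L_2$, use the all-ones vector.
- For $l>L_2$, use $\mathbf e_1$.
- At the output, let $\mathbf a^c=\mathbf e_1$ and $\mathbf a^{c'}=0$.

With $P_j$ the union of groups $2j-1$ and $2j$, this gives
$$h^{cc'}=\prod_{j=1}^{N/2^{L_2}}\Big(1+\sum_{d=2}^r\prod_{i\in P_j}z_{i,d}\Big).$$
Since $r\ge4$, its matrix $A$ is diagonal with nonzero entries, which proves property 2. It is also a multilinear polynomial in the products $x_iy_i$ with $R$ monomials, so lemma 6 applies to it.

Fix a degree bound. Consider the pairs consisting of complex weights and a nonzero polynomial $u$ within this bound, up to scale, such that $u\,h^{cc'}$ has rank less than $R$. They form a closed subvariety of the product of an affine and a projective space. Its projection to the weights is Zariski closed and omits the choice above, so its real points form a null set. A countable union over degree bounds proves property 3.

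*A point on the decision boundary.* Fix weights with these three properties. By regularity, the map from $\mathcal O$ to the variables $(x,y)$ is a submersion, so its image $\mathcal O'$ is open and connected.

For each $h=h^{cc'}$, the polynomials $\det A$, $\partial_{x_3}h$ and $\partial_{y_3}h$ are nonzero by property 2. Each omits a variable that occurs in $h$, so each is coprime to $h$. Remove from $\mathcal O'$ the points where some $h^{cc'}$ vanishes together with one of its three polynomials, or together with the polynomial of another pair. The removed set is algebraic of codimension at least two. What remains is therefore open, connected and dense in $\mathcal O'$.

At least two labels are predicted, so the region of some label $c$ has a boundary point $p$ in the remaining set. At $p$ exactly one other label $c'$ ties with $c$, and all other scores are smaller. Near $p$, the network predicts $c$ or $c'$ according to the sign of $h=h^{cc'}$. The pair $(h,p)$ meets the requirements of thm. 2.

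*The competing network.* Consider a network with $L_2$ hidden layers and fewer than $R$ channels in the last one. By eq. 1, the difference $g$ of its scores for $c$ and $c'$ has rank less than $R$ between the odd and even groups. At inputs near a preimage of $p$ where $h\ne0$ and this network does not err, we have $hg>0$.

Near a fixed preimage of $p$, complete the variables $z_{i,d}$ of each patch to $C^1$ coordinates on that patch's copy of $\mathbb R^s$. Fixing the added coordinates makes $g$ a function of $(x,y)$, still of rank less than $R$.

Suppose the second conclusion fails. Then there are such networks whose error probabilities tend to zero. The density is positive a.e., so the Lebesgue measures of their error sets in a small coordinate box also tend to zero. By Fubini's theorem, we can fix the added coordinates for each network so that the resulting functions satisfy $|\{hg_t\le0\}|\to0$. Thm. 2 then contradicts property 3.

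Suppose the first conclusion fails. Fix the added coordinates, and divide small boxes in $x$ and in $y$ around $p$ into cubes of side at most $1/t$. Choose a point in each cube so that $h\ne0$ at all resulting pairs. Some network makes no error on this finite set. Extend the two factors of its function $g$ from the chosen points as constants on the cubes. The resulting $g_t$ has rank less than $R$, and it has the sign of $h$ outside an $O(1/t)$-neighborhood of $\{h=0\}$. Again thm. 2 contradicts property 3. ∎

## Appendix C. Related Work

The closest result is the theorem of Cohen, Sharir and Shashua (2016), whose architecture and odd–even partition we use. Cohen and Shashua (2016) allowed the competing network its own representation functions by evaluating scores on grids, and Cohen and Shashua (2017) studied the separation ranks of scores. Generic exponential bounds were obtained for tensor trains by Khrulkov et al. (2018) and for arbitrary binary trees by Buczyńska (2018). These results constrain the values of a function, and do not bound the rank of other functions with the same signs. Telgarsky (2015) separated depths of ReLU networks in classification error, for specific target functions.

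The standard lower bounds on sign-rank use VC dimension, monochromatic rectangles, or the method of Forster (2002). Hatami et al. (2022) analyze their limitations. More recently, Frick et al. (2026) developed a topological framework and applied it to Gap Hamming Distance, and Bun and Juvekar (2026) showed that unbounded-error communication is not closed under intersection, using an average-margin bound in a continuous domain. We are not aware of an earlier reduction from sign-rank to the ranks of polynomial multiples. The idea of improving a sign representation by a change of basis is Forster's, although the normalization in lemma 2 differs from his.

The algebraic part of our proof draws on the study of maps from real hypersurfaces into hyperquadrics, where the slices $\Gamma_y$ are called Segre varieties. Lemma 5 adapts the reflection method behind the algebraicity and rationality theorems of Webster (1977) and Forstnerič (1989); see also Zaitsev (2006). Lower bounds on the ranks of multiples appear in a lemma of Huang (1999) and its extension by D'Angelo and Lebl (2010). That theory starts from a regular map satisfying an exact equation. Lemmas 1–4 supply such an equation when all that is given is a sequence of arbitrary measurable functions with approximately correct signs.
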